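# The Optimal Tail of Linear Quadratic Control with Heavy-tailed Sensor and Process Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-constrained Linear Quadratic Regulator (LQR) guards against rare and extreme events, but it does not reveal how rare feedback can make them. This paper answers that question for an unstable linear system observed through heavy-tailed sensors. We find an explicit function $\Psi$ such that the smallest attainable value of $\mathbb P(\|x_t\|>s)$ is $e^{-\Psi(s)}$, up to a constant factor in $s$ and a factor $1\pm\varepsilon$ in the exponent. The lower bound holds for all causal policies, and it is attained by any stabilizing affine law applied to the conditional mean of the state. We then solve the infinite-horizon risk-constrained LQR under output feedback, with no moment condition on the sensor noise. Finally, we evaluate $\Psi$ in examples. For Gaussian process noise and power-law sensor noise, the optimal tail is log-normal with an explicit constant, whereas every linear time-invariant controller leaves at least a power-law tail.

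## I. Introduction

In safety-critical control, the quantity of final interest is often the probability that the state becomes very large. This probability is hardest to control when both the plant and its sensors are subject to extreme noises. A large reading may then be a real shock or a sensor error. Reacting at once passes sensor errors on to the state, while waiting for confirmation lets a real shock grow.

The classical risk-aware design minimizes an exponential cost [1], which is infinite under heavy-tailed process noise. Tsiamis et al. [2] instead constrained the predictive variance of the state penalty, which needs only four moments. Zhao, You and Başar [3] solved the average-cost version with full state observations and obtained a stationary affine law. A finite-horizon problem with partial observations is solved in [4] when the process noise has all moments. Stability is proved there for full observations and for Gaussian noise. None of these works determines the tail of the closed-loop state, or whether another policy could make it lighter.

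We show that the best attainable tail has the exponent

$$
\Psi(s)=\inf_{1\le r\le s}\ \max_{0\le\theta\le1}\Big\{\theta\,\psi(r)+\chi\int_r^s b_\theta(y)\,\frac{dy}{y}\Big\}. \tag{1}
$$

Here $\psi$ is the tail exponent of the process noise, and $b_\theta(y)$ is the Chernoff divergence between the sensor noise and its shift by $y$. The plant enters only through $\chi$, the least number of informative readings per $e$-fold growth of an unstable mode. There are two difficulties. First, the optimal filter has no finite-dimensional form in general, so its error cannot be read from a Riccati equation. Second, the two noises interact, and the optimal tail can be heavier than either would cause alone. We also obtain a consequence that needs no regularity at all: whatever the law of the sensor noise, the state keeps every moment of order below the tail index of the process noise.

Our work is related to filtering with non-Gaussian or unreliable sensors. The Kalman–Lévy filter [5] is linear, so its error inherits the power law of the noise. The conditional mean for scalar systems with Cauchy noises is computed in [6]. Guarantees under contaminated Gaussian noise are given in [7] for vanishing contamination, and in [8] for plants with bounded matrix powers. For lost packets, whose positions are known, critical probabilities and power-law tails are found in [9]–[11]. Our constant $\chi$ adapts the eigenvalue cycles of [11], and the link between decoding errors and moments of an unstable plant is due to [12]. Our proofs borrow from coding theory the union bound over diverging paths [13], its fractional-power form [14], and exponential tilting [15]. We know of no earlier matching tail bounds for output feedback under heavy-tailed sensor noise.

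Section II states the problem and defines the terms of (1). Section III proves the upper and lower bounds. Section IV solves the risk-constrained LQR with arbitrary sensor noise. Section V works out examples.

## II. Problem Formulation

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_{t,i}=C_ix_t+v_{t,i},\quad i=1,\dots,q, \tag{2}
$$

where $x_t\in\mathbb R^n$, $x_0=0$, and $C_1,\dots,C_q$ are the rows of a matrix $C$. The vectors $w_t$ are i.i.d. The scalars $v_{t,i}$ are i.i.d. and independent of $\{w_t\}$. A policy selects $u_t$ from the information $\mathcal Y_t$, which consists of $y_0,\dots,y_t$ and an independent random seed. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$.

**Assumption 1.** The cost matrices satisfy $Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is stabilizable, and the pairs $(A,C)$ and $(A,Q^{1/2})$ are observable.

The response to past inputs is known and can be subtracted from the state and the readings. Hence any estimator for $u\equiv0$ yields an estimator with the same error under every policy. In particular, the error of $\hat x_t=\mathbb E[x_t\mid\mathcal Y_t]$ does not depend on the policy. We study the policies

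$$
u_t=-K\hat x_t+l,\qquad A-BK\ \text{Schur stable}. \tag{3}
$$

Our upper bound uses the first of the following assumptions, and our lower bound uses both.

**Assumption 2.** There is a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with

$$
\mathbb P(\|w_t\|\ge r)\le e^{-\psi(r)},\qquad \lim_{r\to\infty}\psi(r)/\log r=\beta\in(1,\infty]. \tag{4}
$$

The sensor noise has a positive density $f$, and $f(y+d)/f(y)$ is bounded over $y\in\mathbb R$ and $|d|\le1$.

**Assumption 3.** The inequality in (4) is an equality, and $w_t$ has a density $p(\|w\|)$ with $p$ nonincreasing. The density $f$ is even and nonincreasing on $[0,\infty)$.

For example, $w_t$ may be Gaussian or multivariate Student's $t$. The sensor noise may be Laplace, Student's $t$ or Cauchy, or have no finite moment of any positive order.

For $\theta\in[0,1]$, define

$$
M_\theta(d)=\int f(y)^{1-\theta}f(y-d)^\theta dy,\qquad b_\theta(r)=-\log\sup_{|d|\ge r}M_\theta(d),
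$$

and write $\Delta_\theta(r,s)=\int_r^s b_\theta(y)\,dy/y$ for the signed integral.

Let $D$ be the least positive integer with the following property: if two eigenvalues of $A$ have modulus at least one and their ratio is a root of unity, then their $D$-th powers coincide. For a complex eigenvector $\xi$ of $A^D$, let

$$
\sigma(\xi)=\#\{(j,i):0\le j<D,\ C_iA^j\xi\neq0\}.
$$

Observability gives $\sigma(\xi)\ge1$. Define

$$
\chi=\min\Big\{\frac{\sigma(\xi)}{\log|\mu|}:\ A^D\xi=\mu\xi,\ \xi\ne0,\ |\mu|>1\Big\}, \tag{5}
$$

and set $\chi=1$ if there is no such eigenpair. For an unstable scalar plant with one sensor, $\chi=1/\log|A|$.

This completes the definition of $\Psi$. In (1), a shock of size $r$ separates two trajectories. The unstable dynamics then increase their distance from $r$ to $s$, while the sensors fail to distinguish them. The parameter $\theta$ balances the probabilities of the two trajectories. We prove that, for an unstable plant, no policy avoids this way of failing and the policy (3) has no more likely one.

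## III. The Optimal Tail under Output Feedback

In this section, we first collect properties of $\Psi$ and $\chi$. We then analyze an auxiliary estimator, transfer its guarantee to (3), and prove the matching lower bound. Assumptions 1 and 2 are in force. The letter $c$ denotes positive constants that do not depend on $s$ or $t$ and may change between occurrences.

### A. Properties of (1) and (5)

**Lemma 1.** (a) The function $b_\theta(r)$ is nonnegative, nondecreasing in $r$ and concave in $\theta$. Moreover,

$$
b_\theta=b_{1-\theta}\ge2\min\{\theta,1-\theta\}\,b_{1/2},\qquad \lim_{r\to\infty}b_{1/2}(r)=\infty .
$$

(b) For any value $\chi>0$ in (1), $\Psi$ is nondecreasing, $\Psi\le\psi$, and $\Psi(s)/\log s\to\beta$.

*Proof.* (a) By Hölder's inequality, $M_\theta(d)\le1$ and $\log M_\theta(d)$ is convex in $\theta$. Also $M_\theta(d)=M_{1-\theta}(-d)$. These facts give all claims except the limit. The limit holds because the translates of $\sqrt f$ tend weakly to zero in $L^2$.

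(b) Taking $r=s$ gives $\Psi\le\psi$. When $s$ increases, the expression in (1) does not decrease, and each newly allowed $r$ has value at least $\psi(r)$. Thus $\Psi$ is nondecreasing.

For $0<\beta'<\beta$, choose $\theta\in(0,1)$ with $\theta\beta>\beta'$. There is $r_0\ge1$ such that $\theta\psi(r)\ge\beta'\log r$ and $\chi b_\theta(r)\ge\beta'$ for $r\ge r_0$. Hence $\Psi(s)\ge\beta'\log(s/r_0)$. ∎

The next lemma says that a nearly free trajectory cannot grow without being seen. We use Szemerédi's theorem [16]: for fixed $n$, the largest subset of $\{0,\dots,M-1\}$ with no $n$-term arithmetic progression has $o(M)$ elements.

**Lemma 2.** For each $\varepsilon\in(0,1)$, there are an integer $N$ and $\delta\in(0,1)$ with the following property. Suppose that $e_0\ne0$ and $\|e_{j+1}-Ae_j\|\le2\delta\|e_0\|$ for $0\le j<N$. Then

$$
\#\{(j,i):0\le j<N,\ |C_ie_j|>\delta\|e_0\|\}\ \ge\ \max\Big\{1,\ (1-\varepsilon)\chi\log\frac{\|e_N\|}{\|e_0\|}\Big\}.
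$$

*Proof.* For a unit vector $e$, let $V(e)$ count the pairs $(j,i)$ with $0\le j<N$ and $C_iA^je\ne0$. We first show that, if $N$ is a sufficiently large multiple of $D$, then for every such $e$,

$$
V(e)\ge1,\qquad V(e)>(1-\varepsilon)\chi\log\|A^Ne\|. \tag{6}
$$

The first inequality follows from observability. Put $\bar A=A^D$. Among its eigenvalues whose spectral projection $\Pi_\mu e$ is nonzero, let $\mu$ have the largest modulus. Uniformly in $e$,

$$
\|A^Ne\|\le cN^n\max\{|\mu|,1/2\}^{N/D}. \tag{7}
$$

This proves (6) when $|\mu|<1$.

Suppose $|\mu|\ge1$. Let $\xi=(\bar A-\mu I)^k\Pi_\mu e$, with $k$ maximal subject to $\xi\neq0$. Then $\bar A\xi=\mu\xi$. For any integer $d\ge1$, the choice of $D$ ensures that no other eigenvalue of $\bar A$ has $d$-th power $\mu^d$. Thus $\Pi_\mu$ is a polynomial in $\bar A^d$. Since

$$
(\bar A^d-\mu^dI)^k\Pi_\mu e=(d\mu^{d-1})^k\xi,
$$

the Cayley–Hamilton theorem places $\xi$ in the span of $e,\bar A^de,\dots,\bar A^{(n-1)d}e$.

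Consequently, if $C_iA^j\bar A^he$ vanishes for all $h$ in an $n$-term arithmetic progression, then $C_iA^j\xi=0$. Apply Szemerédi's theorem to each of the $\sigma(\xi)$ pairs with $j<D$ and $C_iA^j\xi\ne0$. For large $N$, uniformly in $e$, we obtain

$$
V(e)\ge\Big(1-\frac\varepsilon2\Big)\frac ND\,\sigma(\xi)\ge(1-\varepsilon)\chi\frac ND\log|\mu|+\frac{\varepsilon N}{2D}.
$$

Together with (7), this proves (6).

Fix such an $N$. If no $\delta$ worked, there would be counterexamples with $\|e_0\|=1$ and $\delta\to0$. A subsequence converges to a free trajectory $A^je$. Along it, the count in the lemma is eventually at least $V(e)$, and $\|e_N\|\to\|A^Ne\|$. This contradicts (6). ∎

### B. An Auxiliary Estimator

The estimator in this subsection serves only in the proofs, and we may take $u\equiv0$. Fix $\varepsilon\in(0,1/10]$ and the corresponding $N,\delta$. Let $\Lambda=1$ if $\beta=\infty$. Otherwise choose $\Lambda\ge1$ with $2\varepsilon^2\Lambda\beta>n$. In both cases,

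$$
\sup_{x\in\mathbb R^n}\ \sum_{z\in\mathbb Z^n}\exp\{-2\varepsilon^2\Lambda\,\psi(\|z-x\|/2)\}<\infty. \tag{8}
$$

For a lattice path $z_0=0,z_1,\dots,z_t\in\mathbb Z^n$, write $\omega_j=z_{j+1}-Az_j$. At time $t$, choose a path that minimizes

$$
\Lambda\sum_{j=0}^{t-1}\psi(\|\omega_j\|/2)-\sum_{j=1}^t\sum_i\log f(y_{j,i}-C_iz_j), \tag{9}
$$

breaking ties in a fixed order, and estimate $x_t$ by $z_t$. A minimizer exists because $\psi\to\infty$ and Assumption 2 makes $f$ bounded. The errors $e_j=z_j-x_j$ along this path satisfy $e_{j+1}=Ae_j+\omega_j-w_j$.

Let $H\ge1$ be a threshold and suppose $\|e_t\|>H$. Put $e_j=0$ for $j<0$. Let $k\ge1$ be the least integer with $\|e_{t-kN}\|\le H$, and let $\tau=\max\{t-kN,0\}$. The times $t-N,\dots,t-(k-1)N$ divide $[\tau,t)$ into $k$ *blocks*. Each block except the earliest has length $N$ and starts with an error larger than $H$. Such a block $[j_0,j_0+N)$ is called *calm* if

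$$
\|w_j\|\le\delta\|e_{j_0}\|\quad\text{and}\quad\|\omega_j\|\le\delta\|e_{j_0}\|\qquad\text{for all }j\text{ in the block}.
$$

The earliest block is never called calm. Define

$$
G=\sum_{j=\tau}^{t-1}\psi(\|w_j\|),\qquad \tilde G=\sum_{j=\tau}^{t-1}\psi(\|\omega_j\|/2),\qquad I_\theta=\sum_{j=\tau+1}^{t}\sum_ib_\theta(|C_ie_j|),
$$

$$
S_\theta=(1-\theta)G+\theta\tilde G+I_\theta/\Lambda .
$$

**Lemma 3.** There are $H$ and $c$ such that, for all $t$, $\ell\in\mathbb R$ and $\theta\in[2\varepsilon,1-2\varepsilon]$,

$$
\mathbb P(\|e_t\|>H,\ S_\theta\ge\ell)\le c\,e^{-(1-2\varepsilon)\ell}.
$$

*Proof.* Within this proof, $c$ does not depend on $H,k,\theta,\ell$, while $c_H$ may depend on $H$.

Compare the minimizer with the path that agrees with it up to time $\tau$ and afterwards takes a lattice point nearest to $x_j$. The increments of the new path have norm at most $\|w_j\|+c$ for $j>\tau$, and at most $\|w_\tau\|+c_H$ for $j=\tau$. Its residuals after $\tau$ differ from $v_{j,i}$ by at most $c$. We have $\psi((a+a')/2)\le\psi(a)+\psi(a')$ for $a,a'\ge0$. Thus minimality and Assumption 2 give

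$$
\Lambda\tilde G+\sum_{j=\tau+1}^t\sum_i\log\frac{f(v_{j,i})}{f(v_{j,i}-C_ie_j)}\le\Lambda G+ck+c_H. \tag{10}
$$

Fix $k$ and condition on the process noise. Let $\mathcal Z$ be the set of lattice segments $(z_\tau,\dots,z_t)$ with $\|e_\tau\|\le H$, with error larger than $H$ at the end of every block, and with $S_\theta\ge\ell$. This set does not depend on the sensor noise. For a fixed segment, the exponential Markov inequality with parameter $\theta$ bounds the conditional probability of (10) by

$$
e^{\theta\Lambda(G-\tilde G)+ck+c_H}\prod_{j,i}M_\theta(C_ie_j)\le e^{\Lambda(G-S_\theta)+ck+c_H}. \tag{11}
$$

By Lemma 2, a calm block contributes at least $b_\theta(\delta H)$ to $I_\theta$. Any other block except the earliest contributes at least $\psi(\delta H/2)$ to $G+\tilde G$. Hence $S_\theta\ge(k-1)\eta_H$, where

$$
\eta_H=\min\{2\varepsilon\psi(\delta H/2),\ 4\varepsilon b_{1/2}(\delta H)/\Lambda\}\to\infty\qquad\text{as }H\to\infty.
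$$

We also have $S_\theta\ge2\varepsilon(G+\tilde G)$. Averaging the three lower bounds on $S_\theta$ shows that, on $\mathcal Z$,

$$
S_\theta\ge(1-2\varepsilon)\ell+\varepsilon(k-1)\eta_H+2\varepsilon^2(G+\tilde G).
$$

There are at most $c_H$ choices of $z_\tau$, so (8) gives $\sum_{\mathcal Z}e^{-2\varepsilon^2\Lambda\tilde G}\le c_Hc^k$. Now sum (11) over $\mathcal Z$. A probability that is at most $X$ is also at most $X^{1/\Lambda}$. Therefore the conditional probability of having $k$ blocks and $S_\theta\ge\ell$ is at most

$$
c_Hc^k\exp\{(1-2\varepsilon^2)G-(1-2\varepsilon)\ell-\varepsilon(k-1)\eta_H\}.
$$

By (4), $\mathbb P(\psi(\|w_j\|)\ge a)\le e^{-a}$ for every $a$. Thus $\mathbb Ee^{(1-2\varepsilon^2)G}\le(2\varepsilon^2)^{-kN}$. Take expectations, and choose $H$ so large that the resulting geometric series in $k$ converges. ∎

### C. Upper Bound for (3)

The conditional mean inherits the tail of any other estimator.

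**Lemma 4.** Suppose that some $\mathcal Y_t$-measurable estimators have errors $\tilde e_t$, and that $\mathbb P(\|\tilde e_t\|>s)$ and $\mathbb P(\|w_t\|>s)$ are at most $\Gamma(s)$ for all $t$ and $s\ge s_0\ge1$. Then, under (3),

$$
\mathbb P(\|x_t\|+\|x_t-\hat x_t\|>cs)\le\frac1s\int_s^\infty\Gamma(y)\,dy,\qquad s\ge s_0 .
$$

This holds for any law of the sensor noise.

*Proof.* We have $x_t-\hat x_t=\mathbb E[\tilde e_t\mid\mathcal Y_t]-\tilde e_t$ and

$$
x_{t+1}=(A-BK)x_t+BK(x_t-\hat x_t)+Bl+w_t .
$$

By stability, $\|x_t\|+\|x_t-\hat x_t\|\le cZ$, where $Z$ is a convex combination, with deterministic weights, of $1$ and the variables $\|w_j\|$, $\|\tilde e_j\|$ and $\|\mathbb E[\tilde e_j\mid\mathcal Y_j]\|$. Jensen's inequality gives $\mathbb E(Z-s)_+\le\int_s^\infty\Gamma$. Finally, $\mathbb P(Z>2s)\le\mathbb E(Z-s)_+/s$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix a policy (3). For each $\varepsilon\in(0,1)$, there is $\kappa\ge1$ such that

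$$
\sup_t\,\mathbb P(\|x_t\|>s)\le\exp\{-(1-\varepsilon)\Psi(s/\kappa)\}\qquad\text{for all }s\ge\kappa^2 .
$$

*Proof.* We may take $\varepsilon\le1/10$ with $(1-8\varepsilon)\beta>1$. Use the estimator (9) and the threshold of Lemma 3, and suppose $\|e_t\|>s>H$.

Consider the last block that is not calm. Let $t'$ be its end, and let $r^*$ be the largest of $1$, $\|w_j\|$ and $\|\omega_j\|/2$ over this block. The block starts with an error at most $\max\{H,2r^*/\delta\}$. Hence there is a constant $\kappa\ge1$ such that

$$
\|e_{t'}\|\le\kappa r^*/2,\qquad \|e_{j+N}\|\le\kappa\delta\|e_j\|\ \text{ for every calm block }[j,j+N).
$$

By Lemma 2 and the monotonicity of $b_\theta$, a calm block contributes at least $(1-\varepsilon)\chi\,\Delta_\theta(\|e_j\|/\kappa,\|e_{j+N}\|/\kappa)$ to $I_\theta$. All blocks after $t'$ are calm, so these integrals telescope:

$$
I_\theta\ge(1-\varepsilon)\chi\,\Delta_\theta(r^*/2,\,s/\kappa). \tag{12}
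$$

Let $s\ge\kappa$. Form a grid from $1$ and the numbers $2^{-h}s/\kappa$, $h=0,1,\dots$, that are at least $1$. Let $r$ be the largest grid point not exceeding $r^*$. Either $r=s/\kappa$ or $r^*\le2r$. In both cases, (12) and $I_\theta\ge0$ give

$$
I_\theta\ge(1-\varepsilon)\chi\,\Delta_\theta(r,s/\kappa)\qquad\text{for all }\theta.
$$

The definition of $r^*$ also gives $\max\{G,\tilde G\}\ge\psi(r)-\psi(1)$.

Let $\Psi_\Lambda$ denote (1) with $\chi/\Lambda$ in place of $\chi$. For each grid point $r$, the function $\theta\psi(r)+(\chi/\Lambda)\Delta_\theta(r,s/\kappa)$ is concave and nonnegative in $\theta$. If $\theta^\circ$ maximizes it, then its value at $\theta_r=2\varepsilon+(1-4\varepsilon)\theta^\circ$ is at least $(1-4\varepsilon)\Psi_\Lambda(s/\kappa)$. Since $I_\theta=I_{1-\theta}$, it follows that

$$
\max\{S_{\theta_r},S_{1-\theta_r}\}\ge\theta_r\max\{G,\tilde G\}+I_{\theta_r}/\Lambda\ge(1-5\varepsilon)\Psi_\Lambda(s/\kappa)-\psi(1).
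$$

The grid has $O(\log s)$ points, each with a deterministic $\theta_r\in[2\varepsilon,1-2\varepsilon]$. For large $s$ and all $t$, Lemma 3 therefore yields

$$
\mathbb P(\|e_t\|>s)\le c(\log s)\,e^{-(1-7\varepsilon)\Psi_\Lambda(s/\kappa)}\le\Gamma(s):=e^{-(1-8\varepsilon)\Psi(s/\kappa)}. \tag{13}
$$

The last step uses Lemma 1(b). If $\beta=\infty$, then $\Psi_\Lambda=\Psi$. Otherwise both functions are asymptotic to $\beta\log s$.

Since $\Psi\le\psi$, Lemma 4 applies with this $\Gamma$. If $\beta<\infty$, then $\Gamma(y)=y^{-(1-8\varepsilon)\beta+o(1)}$. If $\beta=\infty$, then $\Gamma(y)\le\Gamma(s)^{1-\varepsilon}y^{-2}$ for $y\ge s$ and large $s$. In either case, $s^{-1}\int_s^\infty\Gamma\le\Gamma(s)^{1-\varepsilon}$ for large $s$. Renaming $\varepsilon$ and enlarging $\kappa$ completes the proof. ∎

### D. Lower Bound for All Policies

**Theorem 2.** Let Assumptions 1–3 hold, and let the spectral radius of $A$ exceed one. For each $\varepsilon\in(0,1)$, there is $\kappa\ge2$ such that every policy satisfies

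$$
\mathbb P(\|x_t\|>s)\ge\exp\{-(1+\varepsilon)\Psi(\kappa s)\}\qquad\text{for all }s\ge\kappa,\ t\ge\kappa\log s .
$$

*Proof.* The noise $w_{t-1}$ is symmetric and independent of $x_t-w_{t-1}$. Since $\|x+w\|+\|x-w\|\ge2\|w\|$, every policy has

$$
\mathbb P(\|x_t\|>s)\ge\tfrac12e^{-\psi(s)}. \tag{14}
$$

By Lemma 1(b), this proves the theorem for $\beta<\infty$.

Let $\beta=\infty$ and $\varepsilon<1/2$. Then $\log s=o(\Psi(s))$. It suffices to prove, uniformly over policies and $r\in[1,\kappa s]$, that

$$
-\log\mathbb P(\|x_t\|>s)\le(1+3\varepsilon)\max_\theta\{\theta\psi(r)+\chi\Delta_\theta(r,\kappa s)\}+O(\log s). \tag{15}
$$

If $\psi(s)\le\psi(r)+\log2$, this follows from (14) by taking $\theta=1$. Otherwise $r<s$ and $\mathbb P(r\le\|w_t\|<s)\ge e^{-\psi(r)}/2$. As $p$ is nonincreasing,

$$
p(r)\ge c\,s^{-n}e^{-\psi(r)}. \tag{16}
$$

We now (a) construct two noise realizations with the same readings, and (b) estimate their probability.

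(a) Let $(\mu,\xi)$ attain (5), scaled so that $\zeta=\operatorname{Re}\xi$ has norm one. Then $\|A^{kD}\zeta\|\ge c_0|\mu|^k$ for some $c_0>0$. This is clear for real $\mu$, and otherwise follows from the linear independence of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Let $k\ge1$ be the least integer with $c_0r|\mu|^k>4s$. Then $r|\mu|^k\le cs$ and $k=O(\log s)$. Put $\tau=t-kD$, which is positive if $\kappa$ is large.

Let $v$ collect the sensor noises at times $\tau,\dots,t-1$, and let $f_0$ be its density. Put

$$
d_{j,i}=\tfrac r2\,C_iA^j\zeta\quad(0\le j<kD),\qquad f_1(v)=f_0(v-d).
$$

For $\|w\|\le1/2$, compare the realizations $(w,v)$ and $(w+r\zeta/2,\,v-d)$ of $(w_{\tau-1},v)$. Keep all other noises and the seed fixed. By induction, the readings and inputs coincide up to time $t-1$. The two states at time $t$ differ by more than $2s$, so one of them has norm larger than $s$. Integrating and using (16), we obtain

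$$
\mathbb P(\|x_t\|>s)\ge c\int\min\{p(1)f_0,\,p(r)f_1\}\ge c\,s^{-n}\int\min\{f_0,\,e^{-\psi(r)}f_1\}. \tag{17}
$$

(b) For $0<\theta<1$, both $f^\theta$ and $f^{1-\theta}$ are superpositions of indicators of centered intervals. Hence $M_\theta(d)$ is even and nonincreasing in $|d|$, so that $b_\theta(|d|)=-\log M_\theta(d)$. Define

$$
F(\theta)=-\log\int f_0^{1-\theta}(e^{-\psi(r)}f_1)^\theta=\theta\psi(r)+\sum_{j,i}b_\theta(|d_{j,i}|).
$$

This function is concave and smooth on $(0,1)$, with $F(0)=0$ and $F'(1/2)=\psi(r)\ge0$. Let $\theta$ maximize it on $[1/2,1-\varepsilon]$. Either $F'(\theta)=0$, or $\theta=1-\varepsilon$ and $0\le F'(\theta)\le F(\theta)/\theta$. In both cases, $0\le(1-\theta)F'(\theta)\le2\varepsilon F(\theta)$.

Let $\tilde{\mathbb E}$ refer to the product density proportional to $f_0^{1-\theta}f_1^\theta$. Write $X=\psi(r)+\log(f_0/f_1)=\psi(r)+\sum X_{j,i}$, with one independent term for each reading. Then $\tilde{\mathbb E}X=F'(\theta)$. By Jensen's inequality,

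$$
\begin{aligned}
\int\min\{f_0,e^{-\psi(r)}f_1\}&=e^{-F(\theta)}\,\tilde{\mathbb E}\,e^{-\max\{-\theta X,\,(1-\theta)X\}}\\
&\ge\exp\{-(1+2\varepsilon)F(\theta)-\tilde{\mathbb E}|X-\tilde{\mathbb E}X|\}.
\end{aligned}\tag{18}
$$

In the period $hD\le j<(h+1)D$, at most $\sigma(\xi)=\chi\log|\mu|$ shifts are nonzero. Each is at most $c_1r|\mu|^h$ in absolute value, with $c_1\ge1$. Choose $c_2\ge1$ so that $c_1r|\mu|^k\le c_2s$. Writing $b_{j,i}=b_\theta(|d_{j,i}|)$, we get from monotonicity that

$$
\sum b_{j,i}\le\chi\Delta_\theta(r,c_2s),\qquad \max b_{j,i}\le b_\theta(c_2s). \tag{19}
$$

Next, $\tilde{\mathbb E}e^{\pm\varepsilon X_{j,i}}=M_{\theta\mp\varepsilon}(d_{j,i})/M_\theta(d_{j,i})\le e^{b_{j,i}}$. Thus $\varepsilon|X_{j,i}|$ exceeds $b_{j,i}+a$ with probability at most $2e^{-a}$, which gives $\tilde{\mathbb E}X_{j,i}^2\le\varepsilon^{-2}(b_{j,i}+2)^2$. By independence,

$$
\begin{aligned}
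\tilde{\mathbb E}|X-\tilde{\mathbb E}X|&\le\varepsilon^{-1}\Big(\max(b_{j,i}+2)\sum(b_{j,i}+2)\Big)^{1/2}\\
&\le\varepsilon F(\theta)+\varepsilon^{-3}b_\theta(c_2s)+O(\log s).
\end{aligned}
$$

If $\kappa\ge c_2\exp\{1/(\chi\varepsilon^3)\}$, then $\varepsilon^{-3}b_\theta(c_2s)\le\chi\Delta_\theta(c_2s,\kappa s)$. Combining this with (17)–(19) proves (15). ∎

When $\Psi(2s)/\Psi(s)\to1$, the constant $\kappa$ has no effect to first order. Under the hypotheses of Theorem 2, the policy (3) then satisfies

$$
\limsup_{t\to\infty}\mathbb P(\|x_t\|>s)=\exp\{-(1+o(1))\Psi(s)\}, \tag{20}
$$

and no policy has a larger exponent, even one designed for the particular level $s$. This applies whenever $\beta<\infty$, and also to the examples of Section V-A.

Both theorems remain true if the noise densities are only within constant factors of $p$ and $f$, which allows skewed noises. Such factors change $\psi$ and $b_\theta$ by $O(1)$, the bound (14) by a constant factor, and the bound (17) by a power of $s$. These changes are absorbed by Lemma 1(b).

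## IV. The Risk-constrained LQR with Arbitrary Sensor Noise

In this section, we drop Assumptions 2 and 3 and solve the problem of [3] under output feedback.

Suppose that $w_t$ has four moments, mean $\bar w$ and covariance $W$. Let $M_3=\mathbb E[(w_t-\bar w)(w_t-\bar w)^\top Q(w_t-\bar w)]$. Following [3], the risk is the average variance of $x_t^\top Qx_t$ given the plant history up to time $t-1$. (The risk in [4] conditions on the readings instead.) By the reformulation in [2], [3], the problem is

$$
\begin{aligned}
\text{minimize}\quad &J(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)\\
\text{subject to}\quad &J_c(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}(4x_t^\top QWQx_t+4x_t^\top QM_3)\le\bar\rho,
\end{aligned}\tag{21}
$$

now over the output-feedback policies for (2).

We recall the optimality equation of [3]. For $\lambda\ge0$, let $L_\lambda(x,u)$ be the summand of $J$ plus $\lambda$ times that of $J_c$. Let $P$ be the stabilizing Riccati solution for the weights $Q+4\lambda QWQ$ and $R$. Put $R_\lambda=R+B^\top PB$ and $K(\lambda)=R_\lambda^{-1}B^\top PA$. There are a vector $l(\lambda)$, a quadratic polynomial $V_\lambda$ and a constant $h_\lambda$ such that

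$$
L_\lambda(x,u)+\mathbb EV_\lambda(Ax+Bu+w_t)=h_\lambda+V_\lambda(x)+\|u+K(\lambda)x-l(\lambda)\|^2_{R_\lambda}, \tag{22}
$$

where $\|z\|^2_{R_\lambda}=z^\top R_\lambda z$. The gain $K(\lambda)$ is stabilizing, and $K(\lambda)$ and $l(\lambda)$ are continuous in $\lambda$.

**Theorem 3.** Let Assumption 1 hold, and let the sensor noise have an arbitrary law.

(a) If $\mathbb E\|w_t\|^\beta<\infty$ for some finite $\beta>1$, then every policy (3) satisfies

$$
\sup_t\,\mathbb E\big(\|x_t\|^\gamma+\|x_t-\hat x_t\|^\gamma\big)<\infty\qquad\text{for all }0<\gamma<\beta .
$$

(b) Suppose that $\mathbb E\|w_t\|^4<\infty$ and that some policy $\tilde u$ has $J(\tilde u)<\infty$ and $J_c(\tilde u)<\bar\rho$. Then, for some $\lambda^*\ge0$, the policy $u_t=-K(\lambda^*)\hat x_t+l(\lambda^*)$ solves (21).

*Proof.* (a) Let the auxiliary estimator add an independent Laplace variable to each reading. The resulting sensor noise has density $f(y)=\frac12\mathbb Ee^{-|y-v_{t,i}|}$, which satisfies $f(y+d)\le e^{|d|}f(y)$. By Markov's inequality, (4) holds with

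$$
\psi(r)=\max\{0,\ \beta\log r-\log(1+\mathbb E\|w_t\|^\beta)\}.
$$

Thus (13) applies with $\Gamma(s)=s^{-(1-8\varepsilon)\beta+o(1)}$. The added variables can be regarded as part of the seed, and they do not change $\hat x_t$. Lemma 4 proves the claim, since $\varepsilon$ can be arbitrarily small.

(b) Let $\Sigma_t$ be the covariance of $x_t-\hat x_t$. Revealing $x_1$ to the estimator at time $t+1$ turns its problem into a copy of the problem at time $t$. Hence $\Sigma_t\preceq\Sigma_{t+1}$. By (a), this sequence is bounded, so it converges.

Let $u^\lambda$ be the policy (3) with $K(\lambda)$ and $l(\lambda)$. Under it,

$$
\hat x_{t+1}=(A-BK(\lambda))\hat x_t+Bl(\lambda)+\bar w+\iota_t,
$$

where $\mathbb E[\iota_t\mid\mathcal Y_t]=0$ and $\iota_t$ has covariance $A\Sigma_tA^\top+W-\Sigma_{t+1}$. The first two moments of $(x_t,u_t)$ therefore converge. Thus $J(u^\lambda)$ and $J_c(u^\lambda)$ are finite limits that depend continuously on $\lambda$.

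Take any policy with $J(u)<\infty$. Observability of $(A,Q^{1/2})$ bounds the time averages of $\mathbb E\|x_t\|^2$. Hence $\mathbb EV_\lambda(x_T)/T\to0$ along a subsequence. The last term of (22) has expectation at least $\operatorname{tr}\{K(\lambda)^\top R_\lambda K(\lambda)\Sigma_t\}$, with equality for $u^\lambda$. Summing (22) gives

$$
J(u)+\lambda J_c(u)\ge J(u^\lambda)+\lambda J_c(u^\lambda). \tag{23}
$$

We finish with the duality argument of [3]. Taking $u=\tilde u$ in (23) shows that $J_c(u^\lambda)\le\bar\rho$ for large $\lambda$. Let $\lambda^*$ be the least multiplier with this property. By continuity, $\lambda^*(J_c(u^{\lambda^*})-\bar\rho)=0$. Then (23) yields $J(u)\ge J(u^{\lambda^*})$ for every feasible $u$. ∎

When the hypotheses of Theorem 2 also hold, a single policy therefore solves (21) and attains the optimal tail.

## V. Examples

In this section, the sensor density satisfies Assumptions 2 and 3 and is within constant factors of $(1+|y|)^{-\alpha-1}$ for some $\alpha>0$. This includes Student's $t$ noise with $\alpha$ degrees of freedom. Split the integral $M_\theta(r)$ into $|y|\le r/2$, $|y-r|\le r/2$ and the remainder. Up to constant factors, the three parts are

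$$
r^{-(\alpha+1)\theta}\!\int_1^r y^{-(\alpha+1)(1-\theta)}dy,\qquad r^{-(\alpha+1)(1-\theta)}\!\int_1^r y^{-(\alpha+1)\theta}dy,\qquad r^{-\alpha}.
$$

Hence, uniformly in $\theta$ as $r\to\infty$,

$$
b_\theta(r)=m(\theta)\log r+O(\log\log r),\qquad m(\theta)=\min\{\alpha,\ (\alpha+1)\theta,\ (\alpha+1)(1-\theta)\}. \tag{24}
$$

### A. Unstable Plants

If $\beta<\infty$, then (20) gives the optimal tail $s^{-\beta+o(1)}$, regardless of $\alpha$. For lighter process noise, the sensors matter.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose that $\psi(r)/\log^2r\to a_w\in(0,\infty]$, and put $a_v=\chi(\alpha+1)/2$. Then the optimal tail is $\exp\{-(a^*+o(1))\log^2s\}$, where

$$
a^*=\min\Big\{\frac{\chi\alpha}2,\ \ \frac{a_v}2,\ \ \Big(\frac1{a_v}+\frac1{a_w}\Big)^{-1}\Big\}.
$$

*Proof.* Let $a_w<\infty$ and substitute $z=\log^2r/\log^2s$ in (1). By (24) and the minimax theorem,

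$$
\frac{\Psi(s)}{\log^2s}\to\min_{0\le z\le1}\max_\theta\Big\{z\theta a_w+(1-z)\frac{\chi m(\theta)}2\Big\}=\max_\theta\min\Big\{\theta a_w,\frac{\chi m(\theta)}2\Big\}=a^*.
$$

For $a_w=\infty$, the lower bound on $\Psi$ follows by monotonicity in $\psi$, and the upper bound follows by taking $r=1$. Now apply (20). ∎

For Gaussian process noise, $a_w=\infty$ and $a^*=\frac\chi2\min\{\alpha,(\alpha+1)/2\}$. For instance, the scalar plant $A=2$ with one Cauchy sensor has the optimal tail

$$
s^{-(1/2+o(1))\log_2s}.
$$

In contrast, a stabilizing linear time-invariant controller has a nonzero impulse response from some sensor to the state. The argument for (14) then gives it a tail of at least $cs^{-\alpha}$.

If $\alpha\ge1$ and $a_w<a_v$, then $a^*<\min\{a_w,a_v/2\}$. In this case the two noises together force a heavier tail than either does alone.

Corollary 1 also separates polynomial from exponential risk measures. The policy (3) keeps every moment of the state bounded. However, Theorem 2 with $s=e^{t/\kappa}$ shows that every policy has $\log\mathbb E\exp(a\|x_t\|^2)\ge ae^{2t/\kappa}-O(t^2)$ for each $a>0$. If $Q\succ0$, the average exponential cost is therefore infinite for every policy, even with Gaussian process noise.

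### B. Integrators

The vehicle model in [3] consists of double integrators, which Theorem 2 does not cover. For such plants, Lemma 3 gives the order of the optimal exponent.

**Proposition 1.** Let Assumption 1 hold and let $A$ have spectral radius one. Let $\nu$ be the size of its largest Jordan block on the unit circle, and let $w_t$ be Gaussian with $W\succ0$. Put

$$
\Psi_1(s)=s^{1/\nu}(\log s)^{1-1/(2\nu)}.
$$

Given a policy (3), there is $\kappa$ such that $\sup_t\mathbb P(\|x_t\|>s)\le e^{-\Psi_1(s)/\kappa}$ for all large $s$. For these $s$ and all $t\ge s$, every policy has $\mathbb P(\|x_t\|>s)\ge e^{-\kappa\Psi_1(s)}$.

*Proof.* Let $k_0=\lceil(s^2/\log s)^{1/(2\nu)}\rceil$. Both $k_0\log s$ and $s^2/k_0^{2\nu-1}$ have order $\Psi_1(s)$, and $\|A^j\|$ has order $j^{\nu-1}$.

For the upper bound, use (9) with $\psi(r)=\max\{0,cr^2-1\}$ and suppose $\|e_t\|>s$. Consider the blocks after the last block boundary at which the error is at most $s^{1/(2\nu)}$. By Lemma 2 and (24), each of them except the earliest contributes at least $c\log s$ to $S_{1/2}$, whether it is calm or not. If there are more than $k_0$ blocks, then $S_{1/2}\ge c\Psi_1(s)$. Otherwise, summing over these blocks and using the Cauchy–Schwarz inequality gives

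$$
s<ck_0^{\nu-1}s^{1/(2\nu)}+ck_0^{\nu-1/2}\Big(\sum_j\|\omega_j-w_j\|^2\Big)^{1/2}.
$$

The first term is $o(s)$. Hence $G+\tilde G\ge cs^2/k_0^{2\nu-1}-O(k_0)$, and again $S_{1/2}\ge c\Psi_1(s)$. Lemmas 3 and 4 prove the upper bound.

For the lower bound, note that $\sum_{j<k_0}A^j(A^j)^\top$ has norm of order $k_0^{2\nu-1}$. We can therefore shift the last $k_0$ process noises so that $x_t$ moves by more than $2s$, using total squared norm $O(s^2/k_0^{2\nu-1})$. The intermediate states move by $O(s)$. Shift the sensor noises so that the readings stay the same. Let $f_0$ be the joint density of these process and sensor noises, and let $f_1$ be its translate. The argument for (17), the Cauchy–Schwarz inequality and (24) give

$$
\mathbb P(\|x_t\|>s)\ge\tfrac12\int\min\{f_0,f_1\}\ge\tfrac14\Big(\int\sqrt{f_0f_1}\Big)^2\ge\exp\{-cs^2/k_0^{2\nu-1}-ck_0\log s\}.\qquad∎
$$

For a double integrator with a position sensor, the optimal exponent thus has order $s^{1/2}(\log s)^{3/4}$.

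## VI. Conclusion

We have determined the best tail that output feedback can give an unstable linear system with heavy-tailed noises. It is attained by the affine risk-constrained law applied to the conditional mean. This policy also solves the average-cost problem for any law of the sensor noise. At the accuracy of (20), the tail depends on the filter and not on the feedback gain or the risk multiplier.

We have not shown that a filter with bounded computation per step attains (1). The exact constant in Proposition 1, and the optimal tail for sensors with different noise laws, also remain open.
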